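# Minimax risk in rank classes and small Schatten balls

Claude

*Autonomous unpublished manuscript*

**Abstract:** For an $m\times n$ matrix of rank at most $r$ in Gaussian white noise, $m\le n$, the minimax squared error among all estimators is the noise variance times the number of free parameters. This holds exactly for complex matrices of every size and rank. For real matrices it holds up to a relative error $O(\sqrt{\log n/n})$, uniformly in $m$ and $r$. For real matrices with proportional dimensions and fixed $q\ge1$ and $p$, we also determine the asymptotic minimax Schatten-$q$ risk in all small strong ($p\le q$) and weak ($p<q$) Schatten-$p$ balls. When the rank is proportional as well, any fixed fractional excess of Gaussian measurements over the number of parameters permits polynomial-time recovery with vanishing relative error.

*Keywords and phrases:* minimax risk, low-rank matrix, Schatten norm, exponential weights, compressed sensing.

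**Contents:** 1. Introduction. 2. Minimax risk for low-rank matrices. 3. Proofs. References.

## 1. Introduction

The subject of this paper is the estimation of a normal mean matrix with sparse singular values. The question is how much one pays for not knowing where the signal lies.

For vectors the price is known. Donoho and Johnstone (1994) and Johnstone (1994) approximated the minimax risk in small $\ell_p$ balls. Zhang (2012) reached the smallest balls by using a prior that is uniform on the permutations of one vector. In particular, estimating a vector with $k=o(n)$ nonzero entries costs $2\log(n/k)$ per free parameter.

For matrices, permutations are replaced by rotations, and $\ell_p$ norms by Schatten norms. Singular value shrinkage goes back to Efron and Morris (1972). Minimax rates in rank classes are known for unitarily invariant norms (Ma and Wu, 2015). Donoho and Gavish (2014) computed the minimax risk of singular value soft thresholding in these classes. They also bounded the minimax risk among all estimators from below, asymptotically by the number $r(m+n-r)$ of free parameters. Their two bounds differ by a factor of up to three, and to our knowledge this gap has remained open.

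We show that the lower bound is the answer. The price for not knowing the singular vectors is exactly zero in the complex case and uniformly negligible in the real case. We then obtain the matrix counterpart of Zhang's formula for small balls. As a consequence of the first result, we show that the parameter count can be approached by a polynomial-time algorithm in matrix compressed sensing.

Section 2 contains the results and their relation to earlier work. The proofs are in Section 3.

Throughout, $m\le n$. The singular values of $X$ are $\sigma_1(X)\ge\dots\ge\sigma_m(X)$, and $\|X\|_q=(\sum_i\sigma_i^q(X))^{1/q}$. Thus $\|X\|_2$ is the Frobenius norm and $\|X\|_\infty$ is the operator norm. If $f(0)=0$, then $f(X)$ is obtained by applying $f$ to the singular values. For real $X$ we put $\widetilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Then $\|\widetilde X\|_q^q=2\|X\|_q^q$, and $\widetilde{f(X)}=f(\widetilde X)$ for the odd extension of $f$.

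## 2. Minimax risk for low-rank matrices

We observe $Y=X+\tau Z$. The matrices are $m\times n$, with real ($\beta=1$) or complex ($\beta=2$) entries. The $\beta mn$ real coordinates of $Z$ are independent $N(0,1)$, and $\tau$ is known. The minimax risk in a class $\Theta$ is
$$\mathscr R_q(\Theta)=\inf_\delta\sup_{X\in\Theta}E\|\delta(Y)-X\|_q^q,$$
where the infimum is over all Borel maps.

### 2.1. Rank classes

Let $\tau=1$, $1\le r<m$, $\Theta_r=\{X:\operatorname{rank}X\le r\}$ and $d=r(m+n-r)$. Write $dP$ for the uniform distribution on the $m\times m$ orthogonal projections of rank $r$, and define
$$\delta_r(Y)=\frac{\int PY\exp(\|PY\|_2^2/4)\,dP}{\int\exp(\|PY\|_2^2/4)\,dP}.\tag{2.1}$$
Put
$$\Lambda=\min(r,m-r)\log(2m),\qquad \Delta_1=2\Lambda+\sqrt{8r(m-r)\Lambda},\qquad \Delta_2=0 .$$

**Theorem 1.** *For all $1\le r<m\le n$ and every matrix $X$,*
$$E\|\delta_r(Y)-X\|_2^2\le\sum_{i>r}\sigma_i^2(X)+\beta d+\Delta_\beta .\tag{2.2}$$
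*In the complex case,*
$$\mathscr R_2(\Theta_r)=2r(m+n-r).\tag{2.3}$$
*In the real case,*
$$1\le\frac{\mathscr R_2(\Theta_r)}{r(m+n-r)}\le1+5\sqrt{\frac{\log(2n)}n}.\tag{2.4}$$
*In the complex case, (2.2) also holds for the estimator that keeps the singular vectors of $Y$ and replaces its singular values by*
$$\sigma_i\Big(1-\sum_{j>r}\frac4{\sigma_i^2-\sigma_j^2}\Big)\quad(i\le r),\qquad\quad \sigma_j\sum_{i\le r}\frac4{\sigma_i^2-\sigma_j^2}\quad(j>r).\tag{2.5}$$

The quantity $\beta d$ is the risk of an oracle that is told the tangent space of $\Theta_r$ at $X$ and projects $Y$ onto it. Theorem 1 asserts that this knowledge is unnecessary.

If $m/n\to\gamma$ and $r/m\to\vartheta$, the real minimax risk per entry converges to
$$\alpha_0=\vartheta(1+\gamma-\gamma\vartheta).\tag{2.6}$$
This identifies the asymptotic global minimax MSE of Donoho and Gavish (2014). We do not claim exact equality for real matrices of finite size.

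The exponent $1/4$ in (2.1), and the cancellation it produces in Stein's unbiased risk estimate, are due to Leung and Barron (2006). Their risk bound charges for the entropy of the family of projections. Proposition 1 below takes the place of that step.

### 2.2. Strong and weak Schatten balls

In this subsection the matrices are real, $m/n\to\gamma\in(0,1]$ and $\tau=n^{-1/2}$. The strong and weak balls are
$$\Theta_{p,R}=\Big\{X:\sum_i\sigma_i^p(X)\le R\Big\},\qquad \Theta^*_{p,R}=\Big\{X:\max_i\, i\,\sigma_i^p(X)\le R\Big\}.$$
For $p=0$ the sum is the rank, and we require $R\ge1$. A ball is called small if $R=o(n)$.

For $x>\gamma^{1/4}$ define positive numbers $y(x),c_1,c_2$ by
$$y(x)^2=\frac{(x^2+1)(x^2+\gamma)}{x^2},\qquad c_1^2=\frac{x^4-\gamma}{x^4+\gamma x^2},\qquad c_2^2=\frac{x^4-\gamma}{x^4+x^2}.\tag{2.7}$$
For $x\le\gamma^{1/4}$ put $c_1=c_2=0$. With $s_j=(1-c_j^2)^{1/2}$, let
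$$\mathcal L_q(x,\eta)=\left\|\begin{pmatrix}x&0\\0&0\end{pmatrix}-\eta\begin{pmatrix}c_1c_2&c_1s_2\\s_1c_2&s_1s_2\end{pmatrix}\right\|_q^q,\qquad \rho_q(x)=\min_\eta\mathcal L_q(x,\eta),$$
$$S_q(X)=\sum_i\rho_q(\sigma_i(X)),\qquad S_q(\Theta)=\sup_{X\in\Theta}S_q(X).$$

**Theorem 2.** *Fix $1\le q<\infty$ and let $0<R_n=o(n)$. Let $\Theta_n=\Theta_{p,R_n}$ with fixed $0\le p\le q$, or $\Theta_n=\Theta^*_{p,R_n}$ with fixed $0<p<q$. Then*
$$\mathscr R_q(\Theta_n)/S_q(\Theta_n)\to1 .\tag{2.8}$$
*Moreover, for each $\epsilon>0$ there is a function $f$, depending only on $(q,\gamma,\epsilon)$, such that $f(Y)$ has maximum risk at most $(1+\epsilon+o(1))\mathscr R_q(\Theta_n)$ in all these balls with $R_n$ bounded away from zero.*

Thus $\rho_q$ plays the part of $|\theta|^q\wedge\lambda^q$ in Zhang (2012). As there, the maximization is a discrete problem when $R_n$ is bounded.

For $\gamma=1$ and $q=2$, $\rho_2(x)$ equals $x^2$ on $[0,1]$ and $2-x^{-2}$ beyond. Hence, for $0<p\le2$,
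$$\mathscr R_2(\Theta_{p,R})=(1+o(1))\,\frac4{p+2}\Big(\frac{2p}{p+2}\Big)^{p/2}R,\qquad R\to\infty,\quad R=o(n).$$

For fixed rank, (2.7) gives the known limits of the outlying singular values and of their vector overlaps (Benaych-Georges and Nadakuditi, 2012). Shabalin and Nobel (2013) and Gavish and Donoho (2017) minimized $\mathcal L_q$ to find the best scalar shrinkage rules at fixed rank. Pourkamali, Barbier and Macris (2024) studied Bayes squared error for symmetric matrices of growing rank. Theorem 2 compares with all estimators and allows full-rank and unbounded signals. It does not cover balls with $R$ of order $n$.

### 2.3. Recovery from Gaussian measurements

Let $X$ be real, and suppose we observe only $\mathcal A$ and $\mathcal AX\in\mathbb R^N$. Here $\mathcal A$ is an $N\times mn$ matrix with independent $N(0,1/N)$ entries, acting on $X$ as a vector.

**Theorem 3.** *Let $m/n\to\gamma\in(0,1]$, $r/m\to\vartheta\in(0,1)$ and $N/(mn)\to\alpha\in(\alpha_0,\infty)$, with $\alpha_0$ as in (2.6). There is an estimator $\widehat X$, computed with at most $n$ singular value decompositions and $O(n)$ products by $\mathcal A$ and $\mathcal A^\top$, such that for every $\epsilon>0$,*
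$$\sup_{X\in\Theta_r}P\{\|\widehat X-X\|_2>\epsilon\|X\|_2\}\to0 .$$

By counting dimensions, fewer than $d\sim\alpha_0mn$ measurements cannot identify a generic matrix in $\Theta_r$. Nuclear norm minimization needs up to three times this number (Donoho, Gavish and Montanari, 2013). Romanov and Gavish (2018) reported message passing thresholds close to $\alpha_0$. Maillard et al. (2024) obtained the analogous parameter count for a Wishart prior.

The link between minimax denoising and message passing comes from this line of work, and Theorem 1 supplies the required risk bound for every spectrum. Our algorithm includes a search over tuning parameters and is not optimized for practice.

### 2.4. Posterior for a uniform prior over subspaces

The proof of Theorem 1 rests on the following bound. Its right side does not depend on the eigenvalue gaps.

**Proposition 1.** *Let $M$ be an $m\times m$ real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrix with eigenvalues $\ell_1\ge\dots\ge\ell_m$. Let $\langle\cdot\rangle$ denote expectation under the distribution proportional to $e^{\operatorname{tr}(PM)}dP$. Then*
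$$\sum_{i\le r}\ell_i-\langle\operatorname{tr}(PM)\rangle\le\frac{\beta r(m-r)}2+\frac{\Delta_\beta}4 .$$

## 3. Proofs

We write $a=m-r$ and $b=n-r$, so that $d=mn-ab$.

**Proof of Proposition 1.** We may take $M=\operatorname{diag}(M_1,M_2)$, where $M_1$ carries the $r$ largest eigenvalues. Put $\kappa=\min(r,a)$, $\nu=\beta ra/2$ and $H=\operatorname{tr}M_1-\operatorname{tr}(PM)$.

We use the classical distribution of principal angles (Muirhead, 1982; Forrester, 2010). Under $dP$, the diagonal blocks of $P$ can be represented as
$$P_{11}=I_r-\sum_{k\le\kappa}t_kv_kv_k^*,\qquad P_{22}=\sum_{k\le\kappa}t_ku_ku_k^* .$$
Here $(v_k)$ and $(u_k)$ are orthonormal systems independent of $t$. On $\mathcal T=\{1>t_1>\dots>t_\kappa>0\}$, the density of $t$ is
$$p_0(t)\prod_k(1-t_k)^{\beta/2-1},\qquad p_0(t)\propto\prod_kt_k^{\beta(|a-r|+1)/2-1}\prod_{k<l}(t_k-t_l)^\beta .\tag{3.1}$$
The measure $p_0(t)dt$ is homogeneous of degree $\beta\kappa(|a-r|+\kappa)/2=\nu$.

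In this representation,
$$H=\sum_kh_kt_k,\qquad h_k=v_k^*M_1v_k-u_k^*M_2u_k\ge0 .$$
Hence $A(t)=E[e^{-H}\mid t]$ is nonincreasing in each coordinate. Let $\Phi(s)=Ee^{-sH}=EA(st)$. For $0<s<1$, restrict the integral defining $\Phi(1)$ to $s\mathcal T$ and rescale. Since $(1-st_k)^{\beta/2-1}\ge1$,
$$\Phi(1)\ge s^\nu\int_{\mathcal T}A(st)p_0(t)\,dt=s^\nu E\Big[A(st)\prod_k(1-t_k)^{1-\beta/2}\Big].\tag{3.2}$$
Also, by Jensen's inequality,
$$(1-s)\langle H\rangle\le\log\langle e^{(1-s)H}\rangle=\log\{\Phi(s)/\Phi(1)\}.\tag{3.3}$$

For $\beta=2$, (3.2) reads $\Phi(1)\ge s^\nu\Phi(s)$. Letting $s\uparrow1$ in (3.3) gives $\langle H\rangle\le\nu$.

Let $\beta=1$. The set $\mathcal T$ is closed under coordinatewise maxima and minima, and $\log(t_k-t_l)$ has a positive mixed derivative. So the density (3.1) is log-supermodular. Under such a density, two bounded nonincreasing functions have nonnegative covariance (the FKG inequality; Karlin and Rinott, 1980). Therefore
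$$\Phi(1)\ge s^\nu\Phi(s)\,E\prod_k(1-t_k)^{1/2}.$$

The product $\prod_k(1-t_k)$ is a Wilks statistic. It is distributed as a product of independent $\mathrm{Beta}(k/2,(m-\kappa)/2)$ variables, $k\le\kappa$ (Muirhead, 1982). Each factor stochastically dominates $U_1^2$, where $U$ is uniform on the unit sphere of $\mathbb R^m$. Since $E|U_1|\ge\sqrt{2/(\pi m)}\ge(2m)^{-1/2}$, we obtain $\Phi(s)/\Phi(1)\le s^{-\nu}e^{\Lambda/2}$.

Take $s=1/(1+x)$ in (3.3) and use $(1+x)\log(1+x)\le x+x^2/2$. This gives
$$\langle H\rangle\le\nu\Big(1+\frac x2\Big)+\frac\Lambda2\Big(1+\frac1x\Big).$$
At $x=\sqrt{\Lambda/\nu}$ the right side is $\nu+\Lambda/2+\sqrt{\nu\Lambda}=\nu+\Delta_1/4$. □

**Proof of Theorem 1.** Let $F=\sum_{j>r}\sigma_j^2(Y)=\min_P\|(I-P)Y\|_2^2$. We first show that
$$EF\le\beta ab+\sum_{i>r}\sigma_i^2(X).\tag{3.4}$$
Let $(V,V_\perp)$ be a unitary matrix whose first $r$ columns are leading right singular vectors of $X$. Let $Q_0$ project onto the orthogonal complement of the column space of $YV$. It has rank $a$ almost surely and is independent of $ZV_\perp$. Thus
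$$EF\le E\|Q_0YV_\perp\|_2^2=\beta ab+E\|Q_0XV_\perp\|_2^2,$$
which implies (3.4).

Now take $M=YY^*/4$ in Proposition 1. Put $Q=I-P$ and $g(Y)=Y-\delta_r(Y)=\langle QY\rangle$. The weights are proportional to $\exp(-\|QY\|_2^2/4)$. Differentiation in the real coordinates gives
$$\operatorname{div}g=\beta an-\tfrac12\big\{\langle\|QY\|_2^2\rangle-\|g\|_2^2\big\}.$$
The map $g$ is smooth and its first derivatives grow polynomially. By the identity of Stein (1981),
$$E\|\delta_r-X\|_2^2=\beta mn+E\{\|g\|_2^2-2\operatorname{div}g\}=\beta mn-2\beta an+E\langle\|QY\|_2^2\rangle .$$
Proposition 1 states that $\langle\|QY\|_2^2\rangle\le F+2\beta ar+\Delta_\beta$. The risk is therefore at most
$$\beta mn-2\beta ab+EF+\Delta_\beta,\tag{3.5}$$
and (2.2) follows from (3.4).

For the lower bound we localize at a large matrix of rank $r$, in the spirit of Donoho and Gavish (2014). Let the $\beta d$ real coordinates of $(A,B,C)$ range over $[-K,K]$. For large $t$,
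$$X_t=\begin{pmatrix}tI_r+A&B\\C&C(tI_r+A)^{-1}B\end{pmatrix}\in\Theta_r .$$
Any estimator of $X_t$ yields an estimator of $(A,B,C)$ with values in the cube and no greater loss. The last block tends to zero uniformly as $t\to\infty$. Replacing it by zero therefore changes the law of $Y$ by $o(1)$ in total variation, and the bounded risk by $o(1)$. So $\mathscr R_2(\Theta_r)$ is at least $\beta d$ times the minimax risk for one normal mean in $[-K,K]$. The latter tends to 1 as $K\to\infty$.

This proves (2.3) and the left inequality in (2.4). The right inequality follows from $d\ge rn$ and $\Lambda\le r\log(2n)$.

It remains to treat (2.5). Let $\ell_k=\sigma_k^2(Y)$. With indices $i\le r<j$, put
$$e_{ij}=\frac4{\ell_i-\ell_j},\qquad A_i=\sum_je_{ij},\qquad B_j=\sum_ie_{ij}.$$
The estimator is $Y-g$, where $g$ multiplies $\sigma_k$ by $\psi_k$, with $\psi_i=A_i$ and $\psi_j=1-B_j$.

This $g$ is smooth off the set $\{\ell_r=\ell_{r+1}\}$, which has real codimension at least three and so misses almost every coordinate line. Both $\|g\|_2^2$ and the first derivatives of $g$ are bounded by a polynomial times $1+(\ell_r-\ell_{r+1})^{-2}$. This bound is integrable, because the complex singular value Jacobian contains the factor $(\ell_r-\ell_{r+1})^2$. Hence Stein's identity applies.

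The divergence of a complex spectral map is (see Candès, Sing-Long and Trzasko, 2013)
$$\operatorname{div}g=\sum_k\Big\{2\ell_k\frac{\partial\psi_k}{\partial\ell_k}+2(n-m+1)\psi_k\Big\}+4\sum_{k<l}\frac{\ell_k\psi_k-\ell_l\psi_l}{\ell_k-\ell_l}.$$
The first sum, the pairs with $k<l\le r$, the pairs with $r<k<l$, and the mixed pairs contribute, respectively,
$$\begin{aligned}
&2(n-m+1)a-\tfrac12\textstyle\sum_{i,j}(\ell_i+\ell_j)e_{ij}^2,\\
&-\tfrac12\textstyle\sum_j\ell_j\big(B_j^2-\sum_ie_{ij}^2\big),\\
&2a(a-1)-\tfrac12\textstyle\sum_i\ell_i\big(A_i^2-\sum_je_{ij}^2\big),\\
&\textstyle\sum_i\ell_iA_i^2+\sum_j\ell_j(B_j^2-B_j).
\end{aligned}$$
Their total is $2ab+(\|g\|_2^2-F)/2$. The risk is thus exactly $2mn-4ab+EF$, which is (3.5). □

The next two lemmas decouple the singular values of the signal in Theorem 2. They are related to the band models of Bloemendal and Virág (2016).

Let $J_x$, $x\ge0$, be the symmetric tridiagonal operator on $\ell_2(\mathbb Z)$ with zero diagonal and the following edge weights:

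- the edge $(0,1)$ has weight $x$;
- the edges $(1,2),(2,3),\dots$ have weights $\sqrt\gamma,1,\sqrt\gamma,1,\dots$;
- the edges $(0,-1),(-1,-2),\dots$ have weights $1,\sqrt\gamma,1,\sqrt\gamma,\dots$.

Thus $J_x=J_0+xG$ with $G=e_0e_1^\top+e_1e_0^\top$, and $\|J_0\|_\infty\le1+\sqrt\gamma$.

**Lemma 1.** *The kernel of $J_x$ is supported on the odd sites. For $x\le\gamma^{1/4}$ there is no nonzero eigenvalue. For $x>\gamma^{1/4}$ the nonzero eigenvalues are $\pm y(x)$. They are simple, with eigenvectors $\xi\pm\zeta$, where $\xi$ and $\zeta$ are unit vectors on the even and odd sites, $\xi_0=c_1$ and $\zeta_1=c_2$. Consequently,*
$$\|xG-\eta(\xi\zeta^\top+\zeta\xi^\top)\|_q^q=2\mathcal L_q(x,\eta).\tag{3.6}$$

*Proof.* If $J_x\phi=0$, the even coordinates are multiplied by $-\gamma^{-1/2}$ at each step outward from the sites 0 and 2. Square summability forces them to vanish.

Let $J_x\phi=y\phi$ with $y\ne0$ and $\phi\neq0$. For large $|j|$,
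$$\sqrt\gamma(\phi_{j+2}+\phi_{j-2})=(y^2-1-\gamma)\phi_j .$$
By square summability and the periodicity of the weights, $\phi_{j+2}=\sqrt\gamma D\phi_j$ for $j\ge1$ and $\phi_{j-2}=\sqrt\gamma D\phi_j$ for $j\le0$. Here $|D|<\gamma^{-1/2}$ and $y^2=(1+D)(1+\gamma D)/D$. The equations at the sites $-1,0,1,2$ give
$$xy\phi_0=(1+1/D)\phi_1,\qquad xy\phi_1=(\gamma+1/D)\phi_0 .$$
These have a nonzero solution exactly when $D=x^{-2}$. In that case $\phi_2=\sqrt\gamma\phi_0/x$ and $\phi_{-1}=\phi_1/x$. Summing the geometric series on each parity gives (2.7). □

**Lemma 2.** *Let $W=Z/\sqrt n$ and $Y=X+W$, where $X=\sum_{i\le k}x_iu_iv_i^\top$ is a singular value decomposition with $1\le k=o(n)$ and bounded $x_i$. Fix $L\ge1$ and let $\mathcal H_L=\operatorname{span}\{e_{-L},\dots,e_{L+1}\}$. There is a random linear map $T:\mathcal H_L^k\to\mathbb R^{m+n}$ with $\|T^\top T-I\|_\infty=o_P(1)$ and the following properties. Write $[K_i]=T(\bigoplus_iK_i)T^\top$. Then $\widetilde X=[x_iG]$. For matrices $K_i$ supported on $\mathcal H_{L-1}$,*
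$$\widetilde W[K_i]=[J_0K_i],\qquad\big\|\widetilde Y[K_i]-[J_{x_i}K_i]\big\|_\infty=o_P(1)\max_i\|K_i\|_\infty .\tag{3.7}$$

*Proof.* Each vector of $\mathcal H_L$ is uniquely $\pi_0(J_0)e_0+\pi_1(J_0)e_1$, with polynomials of degree at most $L$. Send its $i$th copy to $\pi_0(\widetilde W)(u_i,0)+\pi_1(\widetilde W)(0,v_i)$. The two exact identities follow.

The $k\times k$ blocks of $T^\top T$ are compressions of fixed polynomials $\pi(\widetilde W)$ to the vectors $(u_i,0)$ and $(0,v_i)$. Condition on the singular values of $W$, which are at most 3 with probability tending to one. The singular vectors are Haar distributed. So a quadratic or bilinear form of a block, at fixed unit vectors, deviates from its mean by $\epsilon$ with probability at most $Ce^{-cn\epsilon^2}$. A net of size $9^{2k}=e^{o(n)}$ converts this into convergence in operator norm.

The mixed blocks have mean zero. The other means are normalized traces times $I_k$. By the Marchenko–Pastur law these traces converge to $e_0^\top\pi(J_0)e_0$ and $e_1^\top\pi(J_0)e_1$, since the two halves of $J_0$ are the Jacobi matrices of the symmetrized left and right limit laws. Hence $\|T^\top T-I\|_\infty=o_P(1)$. This also gives the second part of (3.7). □

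In particular, the singular values of $[K_i]$ and $\bigoplus_i K_i$ agree up to factors $1+o_P(1)$, uniformly.

**Proof of Theorem 2.** The function $\rho_q$ is continuous, positive on $(0,\infty)$ and at most $x^q$. It equals $x^q$ for $x\le\gamma^{1/4}$.

As $x\to\infty$, we have $xs_1\to\sqrt\gamma$, $xs_2\to1$ and $y(x)=x+O(1/x)$. Hence $\mathcal L_q(x,y(x))\to1+\gamma^{q/2}$. A minimizing $\eta$ must then be $x+O(1)$. Since deleting the diagonal of a $2\times2$ matrix does not increase its Schatten norm,
$$\lim_{x\to\infty}\rho_q(x)=1+\gamma^{q/2},\qquad\rho_q(x)\asymp\min(x,1)^q .\tag{3.8}$$

*Lower bound on one orbit.* Let $X$ be as in Lemma 2, with $x_1\ge\dots\ge x_k$, $x_1\le M$ and $x_1/x_k$ bounded. We claim that the minimax risk on its orthogonal orbit is at least $(1-o(1))S_q(X)$.

The loss is convex, so averaging over $O(m)\times O(n)$ reduces the problem to equivariant estimators. Such a $\delta(Y)$ is fixed by the stabilizer of $Y$. It is therefore almost surely diagonal in the singular bases of $Y$, and $\widetilde\delta$ commutes with $\widetilde Y$.

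Let $q'$ be the exponent conjugate to $q$. Put $h(x)=\{2\rho_q(x)\}^{1/q}/x$, with $h(0)=2^{1/q}$. For each $x\ge0$ and $\epsilon>0$ there is a finitely supported antisymmetric $C$ such that $B=J_xC-CJ_x$ satisfies
$$\|B\|_{q'}<1,\qquad\operatorname{tr}(BG)>h(x)-\epsilon .\tag{3.9}$$

Indeed, by the Hahn–Banach theorem, the supremum of $\operatorname{tr}(BG)$ over such $B$ equals $\min\|G-K\|_q$. The minimum is over symmetric $K$ with $\|K\|_q<\infty$ that commute with $J_x$. (For $q=1$, use the duality between compact and trace class operators.) Being compact, $K$ is supported on the span of the eigenvectors of $J_x$. Conjugation by $\Gamma=\operatorname{diag}((-1)^j)$ reverses the signs of $J_x$ and $G$, so we may replace $K$ by $(K-\Gamma K\Gamma)/2$. By Lemma 1 this is zero or a multiple of $\xi\zeta^\top+\zeta\xi^\top$. By (3.6) the minimum is $h(x)$.

By continuity, finitely many matrices $C$ suffice for all $x\in[0,M]$. Choose $C_i,B_i$ for $x_i$. Put $b_i=x_ih(x_i)$, so that $\sum_i b_i^q=2S_q(X)\asymp kx_1^q$, and let
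$$\mathcal B=\widetilde Y\,[b_i^{q-1}C_i]-[b_i^{q-1}C_i]\,\widetilde Y .$$
Then $\operatorname{tr}(\mathcal B\widetilde\delta)=0$. By (3.7), $\mathcal B-[b_i^{q-1}B_i]$ has operator norm $o_P(x_1^{q-1})$, and its rank is $O(k)$. Thus
$$\|\widetilde X-\widetilde\delta\|_q\ge\frac{\operatorname{tr}(\mathcal B\widetilde X)}{\|\mathcal B\|_{q'}}\ge\{1-O(\epsilon)-o_P(1)\}\{2S_q(X)\}^{1/q}.$$
The right side does not depend on $\delta$. The claim follows.

*Lower bound in the balls.* If $p=q$, then $S_q(\Theta_n)=R_n$. This value is attained by $\lceil R_n\gamma^{-q/4}\rceil$ equal singular values, and the claim applies.

Let $p<q$. Put $x_*=\min(1,R_n^{1/p})$, with $x_*=1$ for $p=0$. Taking $\max(1,\lfloor R_n\rfloor)$ singular values equal to $x_*$ shows that $S_q(\Theta_n)\ge cR_nx_*^{q-p}$. In either type of ball, the singular values below $t$ contribute at most $CR_nt^{q-p}$ to $S_q$.

Start from a near maximizer of $S_q$. Delete its singular values below $tx_*$ and truncate the others at $M$. By (3.8), the relative loss is arbitrarily small for small fixed $t$ and large fixed $M$. The remaining values lie in $[tx_*,Mx_*]$, and there are $o(n)$ of them. The claim gives the lower bound in (2.8).

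*Upper bound.* We may assume $\epsilon<1$. Choose a smooth odd $f$ that vanishes on $[0,1+\sqrt\gamma+2\epsilon_0]$ for some $\epsilon_0>0$, equals the identity for large arguments, and satisfies
$$\tfrac12\|f(J_x)-xG\|_q^q\le(1+\epsilon)\rho_q(x),\qquad x\ge0 .\tag{3.10}$$
To see that this is possible, note that the left side is $\mathcal L_q(x,f(y(x)))$ for $x>\gamma^{1/4}$, and $x^q$ otherwise. The value $\eta=0$ works near $\gamma^{1/4}$, and $\eta=y(x)$ works for large $x$. Elsewhere a constant works locally. Since $\mathcal L_q$ is convex in $\eta$, a partition of unity joins these choices.

Consider any sequence $X$ with singular values $x_i$ and $S=S_q(X)=o(n)$. We prove that
$$E\|f(Y)-X\|_q^q\le\{1+O(\epsilon)+o(1)\}S+O(e^{-cn}).\tag{3.11}$$
Let $g(y)=y-f(y)$, so that $f(Y)-X=W-g(Y)$. As $g$ is bounded, the complement of the event $\Omega=\{\|W\|_\infty\le1+\sqrt\gamma+\epsilon_0\}$ contributes $O(e^{-cn})$. We work on $\Omega$. Let $k(t)=\#\{i:x_i>t\}$, and note that $k(t)\le CS/\min(t,1)^q$.

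First truncate the singular values at $M$, obtaining $X'$ and $Y'=X'+W$. With $\mathrm i=\sqrt{-1}$, the resolvents $\mathcal G=(\widetilde Y+\mathrm i)^{-1}$ and $\mathcal G'=(\widetilde Y'+\mathrm i)^{-1}$ satisfy
$$\mathcal G-\mathcal G'=(I-\mathcal G\widetilde W)\big\{(\widetilde X+\mathrm i)^{-1}-(\widetilde X'+\mathrm i)^{-1}\big\}(I-\widetilde W\mathcal G').$$
So $\|\mathcal G-\mathcal G'\|_q\le Ck(M)^{1/q}/M$. Since $g$ is smooth with compact support,
$$g(y)=\sum_{j\in\mathbb Z}a_j\Big(\frac{y-\mathrm i}{y+\mathrm i}\Big)^j,\qquad\sum_j|ja_j|<\infty .$$
Telescoping the unitary powers gives $\|g(Y)-g(Y')\|_q\le C_fS^{1/q}/M$. Fix $M$ so large that this is at most $\epsilon S^{1/q}$ and that $S_q(X')\le(1+\epsilon)S$.

Next fix a small $t_0<\gamma^{1/4}$. Since $\int_0^1t^{q-1}k(t)\,dt\le CS$, there is $t\in[t_1,t_0]$ with $t^qk(t)\le\epsilon^qS$, where $t_1>0$ does not depend on $X$ or $n$. Delete the singular values of $X'$ that are at most $t$. This gives $X''$, of rank $k=k(t)=O(S)$, and $Y''=X''+W$.

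By Weyl's inequality, $f(Y')$ and $f(Y'')$ have rank at most $k(\epsilon_0)$. By polynomial approximation of $f$, their difference is uniformly small in operator norm when $t_0$ is small. We may thus arrange that $\|f(Y')-f(Y'')\|_q\le\epsilon S^{1/q}$.

Let $\mathcal E=f(Y'')-X''$, which has rank at most $2k$. Write $x_i''$ for the nonzero singular values of $X''$. For each polynomial $\pi$, induction using (3.7) gives
$$\big\|\pi(\widetilde Y'')-\pi(\widetilde W)-[\pi(J_{x_i''})-\pi(J_0)]\big\|_\infty=o_P(1).$$
Approximate $f$ uniformly by polynomials and use $f(\widetilde W)=0=f(J_0)$. The singular values of $\widetilde{\mathcal E}$ are then uniformly within $o_P(1)$ of those of $\bigoplus_i\{f(J_{x_i''})-x_i''G\}$. Both operators are bounded and have rank at most $4k$. By (3.10),
$$E[\|\mathcal E\|_q^q;\Omega]\le(1+\epsilon)S_q(X'')+o(k).$$

Finally, apply Weyl's inequalities separately to the first $2k$ singular values and to the rest. This yields
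$$\|\mathcal E-(X'-X'')\|_q^q\le\big\{\|\mathcal E\|_q+t(2k)^{1/q}\big\}^q+\sum_{x_i\le t}x_i^q .$$
The last sum is $S_q(X')-S_q(X'')$. These bounds prove (3.11).

In all the balls considered, $S_q(\Theta_n)=O(R_n)=o(n)$. If $R_n$ is bounded away from zero, the exponential term in (3.11) is negligible. If $p>0$ and $R_n\le\gamma^{p/4}$, the zero estimator has maximum risk exactly $S_q(\Theta_n)$. Since $\epsilon$ is arbitrary, the theorem follows. □

For Theorem 3 we replace (2.1) by a Lipschitz rule. Let $\mathcal F$ be the countable set of continuous piecewise linear functions with finitely many rational vertices, $f(0)=0$ and $f(y)=y$ for large $y$. Put $f_n(Y)=\sqrt nf(Y/\sqrt n)$. This map has the same Lipschitz constant in Frobenius norm as $f$.

**Lemma 3.** *In the setting of Theorem 3, let $X\in\Theta_r$ and $\|X\|_2^2=mn$. Suppose the empirical law of the singular values of $X/\sqrt n$ converges. Then for every $\tau>0$,*
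$$\inf_{f\in\mathcal F}\liminf_n\frac{E\|f_n(X+\tau Z)-X\|_2^2}{mn}\le\alpha_0\tau^2 .$$

*Proof.* By Dozier and Silverstein (2007a, b), the empirical law of $y_i=\sigma_i(Y)/\sqrt n$ converges in probability to a deterministic law $\mu$ with no atoms in $(0,\infty)$.

The matrix $\langle P\rangle$ in Proposition 1 is diagonal in an eigenbasis of $M$. Its diagonal is the gradient of the symmetric convex function $\log\int e^{\operatorname{tr}(PM)}dP$ of the eigenvalues, so it is ordered like them. Hence $\tau\delta_r(Y/\tau)$ replaces $y_i$ by $\eta(y_i)$, for a random nondecreasing function with $0\le\eta(y)\le y$.

Let $z_i$ be the diagonal entries of $X/\sqrt n$ in the singular bases of $Y$. For any rule $f$, the loss per entry is $m^{-1}\sum_i\{f(y_i)-z_i\}^2$ plus a nonnegative term free of $f$. Also $\max_i|y_i-z_i|\le3\tau$ with probability tending to one.

Fix a large integer $K$ and a small $h$ with $1/h$ an integer. At the multiples of $h$ in $[0,K]$, let $f$ equal $\eta$ rounded down to a multiple of $h$. Set $f(y)=y$ for $y\ge K+h$ and interpolate linearly. Only finitely many $f\in\mathcal F$ arise in this way.

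Put $\omega(h)=\max_{j\ge1}\mu([jh,(j+1)h])$, which tends to zero with $h$. By monotonicity,
$$m^{-1}\sum_{y_i\le K}\{f(y_i)-\eta(y_i)\}^2\le4h^2+2K^2\omega(h)+o_P(1).$$
The indices with $y_i>K$ contribute $O(K^{-2}+K^2\omega(h))+o_P(1)$ to the loss of $f$.

By Theorem 1 and Markov's inequality, $\eta$ has loss at most $\alpha_0\tau^2+\epsilon$ with probability bounded away from zero. For suitable $K$ and $h$, it follows that along a subsequence some fixed $f$ has loss at most $\alpha_0\tau^2+2\epsilon$ with probability bounded away from zero. The square root of this loss is $O(1/n)$-Lipschitz in $Z$. Gaussian concentration transfers the bound to the expected loss. □

**Proof of Theorem 3.** Let $\mathbf y=\mathcal AX$. A *program* is a finite sequence of functions $f^t\in\mathcal F$ and numbers $b_t$. Starting from $X^0=0$ and $\mathbf r^0=\mathbf y$, it computes
$$X^{t+1}=f^t_n(X^t+\mathcal A^\top\mathbf r^t),\qquad\mathbf r^{t+1}=\mathbf y-\mathcal AX^{t+1}+b_t\mathbf r^t .$$

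We use the state evolution theorem for compressed sensing of Berthier, Montanari and Nguyen (2020), in the following form. Suppose the denoisers are uniformly Lipschitz and $\|X\|_2^2/N\to\tau_0^2$. Suppose also that
$$N^{-1}E\operatorname{tr}\{X^\top f^t_n(X+Z_1)\}\quad\text{and}\quad N^{-1}E\operatorname{tr}\{f^s_n(X+Z_1)^\top f^t_n(X+Z_2)\}$$
converge whenever the entry pairs of $(Z_1,Z_2)$ are i.i.d. centered Gaussian with a fixed covariance. Define
$$\tau_{t+1}^2=\lim N^{-1}E\|f^t_n(X+\tau_tZ)-X\|_2^2,\qquad b_t=\lim N^{-1}E\operatorname{div}f^t_n(X+\tau_tZ).$$
If $\tau_0,\dots,\tau_t>0$, then $\|X^{t+1}-X\|_2^2/N\to\tau_{t+1}^2$ in probability.

Take any sequence $X\in\Theta_r$ with $\|X\|_2^2=mn$. By tightness, equicontinuity in the noise parameters and diagonal selection, it has a subsequence along which Lemma 3 applies and all the above limits exist for all functions in $\mathcal F$.

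Fix $\lambda\in(\alpha_0/\alpha,1)$. By Lemma 3 we can choose the $f^t$ successively so that $\tau_{t+1}^2\le\lambda\tau_t^2$. After finitely many steps the relative error is below $\epsilon/4$, with probability tending to one.

Since $\|\mathcal A\|_\infty$ is bounded with probability tending to one, the output is locally Lipschitz in $(b_t)$ and $\mathbf y$, uniformly in $n$ when norms are divided by $\sqrt{mn}$. So a program with rational $b_t$ has relative error below $\epsilon/2$. This remains true if the data are first rescaled to $\|\mathbf y\|_2^2=mn$ and the output is scaled back, because $\|\mathbf y\|_2/\|X\|_2\to1$ in probability. With this rescaling, the norm of $X$ is immaterial.

The estimator is defined as follows. Set aside $n$ of the measurements; this does not change $\alpha$. Enumerate the countably many rational programs once and for all. Run them in order on the remaining measurements, suitably normalized, for a total of at most $n$ iterations. Return the output with the smallest residual on the measurements set aside.

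Each fixed program is run for all large $n$. Conditionally on the outputs, each squared residual is the squared error times a $\chi^2_n/N$ variable. By a union bound, the selected error is at most twice the smallest error, with probability tending to one. Every sequence of signals thus has a subsequence along which the failure probability tends to zero. This proves the uniform statement. □
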